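\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{openquestion}{Open Question}[section]

\newcommand{\ruleset}[1]{\textsc{#1}}
\newcommand{\cclass}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\topic}[1]{\par\vspace{0.1in}\noindent\textsc{#1}:}

\title{Quantum Nim from a Superposition:\\
A Short Proof of PSPACE-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\ruleset{Nim} is solvable in polynomial time. The theorem of Burke, Ferland
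and Teng on its \emph{quantum leap in complexity} states that it becomes
$\Sigma_2$-hard when play starts from a superposition of polynomially many
positions and each move may be either classical or superposed (quantum
flavor~$D$). Their argument passes through two other quantum games.

We prove this theorem by one direct reduction from a classical formula game of
Schaefer, using a four-vertex gadget and a single exchange argument. The
reduction gives more. In flavor $D$, for every superposition width,
\ruleset{Quantum Nim} with piles of size at most one is
\cclass{PSPACE}-complete from an explicitly listed superposition. In the same
flavor, it follows at once that \ruleset{Quantum Avoid True} with a classical
start is \cclass{PSPACE}-complete, as those authors conjectured, and that
\ruleset{Quantum Undirected Geography} from an explicitly listed superposition
is \cclass{PSPACE}-complete even on complete graphs.
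\end{abstract}

\section{Introduction}

Goff's quantum \ruleset{Tic-Tac-Toe}~\cite{Goff} lets a player name two squares
in one turn and leave it undecided which was taken. Dorbec and
Mhalla~\cite{DM} turned this idea into a construction that applies to any
combinatorial game with labeled moves.\footnote{The construction is discrete
and has no amplitudes. For a different model, with unitary moves,
see~\cite{SWS}.} Burke, Ferland and Teng~\cite{BFT,BFTfun} then asked whether it
can make an easy game hard. Their test cases were \ruleset{Nim} and
\ruleset{Undirected Geography}, both classically solvable in polynomial
time~\cite{Bouton,FSU}. This paper gives a short proof of their theorem on
\ruleset{Nim}, in a stronger form that also yields the leap for
\ruleset{Undirected Geography}.

\subsection{Nim with Superposed Moves}

A quantum position is a collection of classical positions, called its
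\emph{realizations}. A quantum move is a collection of classical moves, at most
$w$ of them, where $w$ is the \emph{superposition width}. Each of these moves is
tried on each realization, and the legal results form the next position. In
\emph{flavor $D$}, the setting of the \ruleset{Nim} theorem in~\cite{BFT}, a
player is always free to make a single classical move instead. A position is
\emph{poly-wide} if it has polynomially many realizations, and
\ruleset{Boolean Nim} is \ruleset{Nim} with at most one pebble per pile.

\topic{An Example of Forced Commitment}
The obstacle to a hardness proof is that a player who ought to choose a truth
value can superpose both values. Here is how we make that unprofitable. Let
$a,b,c,d$ be the edges of a four-cycle, in order, and suppose that a player must
cover its four vertices by taking two edges in two turns. Classically, there
are two solutions, $\{a,c\}$ and $\{b,d\}$, one for each truth value. Now let
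the player open with $\langle a\mid b\rangle$. Whichever edge is named next, it
is adjacent to $a$ or to $b$, so in some realization a vertex stays uncovered.
To finish on time, the player has to commit on the first turn.

\subsection{Highlights and Organization}

\begin{theorem}[Quantum Leap to \cclass{PSPACE}]\label{thm:main}
In flavor $D$, for every superposition width $w\in\{2,3,\dots\}\cup\{\infty\}$,
it is \cclass{PSPACE}-complete to decide whether the first player wins a
\ruleset{Quantum Boolean Nim} position given as a list of realizations. This
holds even when there are no more realizations than piles.
\end{theorem}

Since $\Sigma_2\subseteq\cclass{PSPACE}$, this contains the statement that
\ruleset{Quantum Nim} is $\Sigma_2$-hard at poly-wide
positions~\cite[Theorem~4.1]{BFT}, together with its restriction to Boolean
piles.

\topic{The Earlier Route}
The argument in~\cite{BFT} has three stages. It places a quantum version of
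Schaefer's partitioned formula game on the second level of the polynomial-time
hierarchy.\footnote{In the November 2020 version, whose numbering we use, this
stage identifies the game with $\exists\forall$ sentences whose matrix is a
CNF. Such sentences can be decided in \cclass{NP}: delete the tautological
clauses, and then all universal literals. That stage therefore appears to need
an amendment to reach $\Sigma_2$. Nothing below depends on it.} It then shows
that Schaefer's reduction to \ruleset{Avoid True}~\cite{Schaefer} tolerates
quantum moves. Finally, it translates \ruleset{Quantum Avoid True} into
\ruleset{Quantum Nim}. The conference version~\cite{BFTfun} states the same
$\Sigma_2$ bound, and we know of no shorter proof or better bound.
\cclass{PSPACE}-completeness was known when the position is superposed but all
moves are classical~\cite{BFT,Wave}. With quantum moves allowed,
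\cclass{PSPACE}-hardness is part of Conjecture~8.1 of~\cite{BFT}.

\topic{What Is Borrowed and What Is New}
We start from the \emph{classical} partitioned formula game, so there is no
intermediate quantum game to analyze. From Schaefer's reduction we keep the
plan of a race, in which each player must eliminate the sets whose parity
favors the other. The use of complements of clauses as realizations comes
from~\cite{BFT}, as do the polynomial-space upper bound and the names ``hero''
and ``villain.'' Runs are from~\cite{DM}. Encoding a truth value by the two
perfect matchings of an even cycle is familiar from the reduction to
three-dimensional matching~\cite{GJ}. The new step is to make the race a race
to build a perfect matching. Two perfect matchings never differ by the exchange
of a single edge, and Lemma~\ref{lem:commit} turns this fact into control over
all quantum moves at once.

Section~\ref{sec:prelim} gives the rules and the one result that we quote.
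Section~\ref{sec:proof} proves Theorem~\ref{thm:main}.
Section~\ref{sec:ext} draws consequences for other games and flavors.

\section{Quantum Boolean Nim and a Classical Formula Game}\label{sec:prelim}

We identify a \ruleset{Boolean Nim} position with its set of nonempty piles.

\begin{definition}[\ruleset{Quantum Boolean Nim}, Flavor $D$]
A position is a nonempty family $\BB$ of sets of piles. A pile is
\emph{available} if it belongs to a member of $\BB$. A \emph{feasible move} is a
nonempty set $M$ of at most $w$ available piles, and it leads to the position
\[
  \{\,S\setminus\{p\} \;:\; S\in\BB,\ p\in M\cap S\,\}.
\]
The move is \emph{classical} if $|M|=1$. The players alternate, and a player
with no feasible move loses.
\end{definition}

\begin{definition}[Runs and Survivors]
A \emph{run} of a sequence $M_1,\dots,M_t$ of sets of piles is a choice of
distinct piles $p_1\in M_1,\dots,p_t\in M_t$. We also regard it as the set
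$\{p_1,\dots,p_t\}$. A member of the starting position $\BB$ \emph{survives} the
sequence if it contains a run.
\end{definition}

\begin{observation}[Feasibility and Parity]\label{obs:runs}
Suppose that feasible moves $M_1,\dots,M_t$ have been made from $\BB$.
\begin{enumerate}
\item[(i)] A pile $p$ is available if and only if some member of $\BB$ survives
$M_1,\dots,M_t,\{p\}$.
\item[(ii)] If every survivor $S\in\BB$ has odd size, then the player who moved
first wins, however play continues. If every survivor has even size, then the
other player wins.
\end{enumerate}
\end{observation}

\begin{proof}
By induction on $t$, the current realizations are the sets $S\setminus R$, where
$S\in\BB$ and $R\subseteq S$ is a run. This gives (i). During play, the family
of survivors can only shrink, and it is never empty. Play stops only when all
realizations are empty, so the total number of moves is the size of a survivor.
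This gives (ii).
\end{proof}

The \emph{partitioned CNF game} is played on a CNF formula $\varphi$ with $2n$
variables, of which $n$ belong to the player True and $n$ to the player False.
The players alternate, with True first. A turn consists of choosing any
unassigned variable of one's own and giving it a value; we describe the turn by
the literal that it makes true. True wins if and only if the final assignment
satisfies $\varphi$.

\begin{theorem}[Schaefer~\cite{Schaefer}; see also~\cite{RW}]\label{thm:schaefer}
Deciding whether True has a winning strategy in the partitioned CNF game is
\cclass{PSPACE}-complete.
\end{theorem}

\section{The Quantum Leap in One Reduction}\label{sec:proof}

Fix an instance $\varphi$ of the partitioned CNF game, with $n\ge1$ variables
per player and $m\ge1$ clauses. We build a position $\BB$ with the same winner.
Its first player is also called True, and its second player False.

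\subsection{Encoding Truth Values with Perfect Matchings}

Let $G$ be the disjoint union of one \emph{gadget} for each variable $x$. The
gadget is a complete graph $K_4$ if $x$ belongs to True, and a four-cycle if $x$
belongs to False. Thus each player owns $n$ gadgets and $4n$ vertices, and $G$
has $10n$ edges. In the gadget of $x$, label the two edges of one perfect
matching by $x$, and all other edges by $\neg x$ (Figure~\ref{fig:gadgets}).
Disjoint edges in a gadget then have the same label, and every literal labels
an even number of edges.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.5,
  v/.style={circle,draw,fill=white,inner sep=2.2pt}]
  \node[v] (a) at (0,0) {}; \node[v] (b) at (1,0) {};
  \node[v] (c) at (1,1) {}; \node[v] (d) at (0,1) {};
  \draw[very thick] (a)--(b) (c)--(d);
  \draw[dashed] (a)--(d) (b)--(c) (a)--(c) (b)--(d);
  \node at (0.5,-0.35) {True's gadget};
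  \node[v] (e) at (3,0) {}; \node[v] (f) at (4,0) {};
  \node[v] (g) at (4,1) {}; \node[v] (h) at (3,1) {};
  \draw[very thick] (e)--(f) (g)--(h);
  \draw[dashed] (e)--(h) (f)--(g);
  \node at (3.5,-0.35) {False's gadget};
\end{tikzpicture}
\caption{Solid edges are labeled $x$, and dashed edges are labeled $\neg x$.}
\label{fig:gadgets}
\end{figure}

Let $N=2(n+m)+1$. The piles are $N$ \emph{copies} of each edge of $G$, together
with $N$ copies of one extra symbol $z$. The position $\BB$ has the following
realizations.
\begin{itemize}
\item \textbf{For each vertex $v$}: the set $S_v$ of all piles except the copies
of the edges at $v$.
\item \textbf{For each clause $C$}: the set $S_C$ of all piles except the copies
of $z$ and the copies of the edges whose label occurs in $C$.
\end{itemize}
There are $(10n+1)N$ piles and at most $8n+m\le(10n+1)N$ realizations. The
construction takes polynomial time and does not depend on $w$.

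If $v$ belongs to False, then $|S_v|=(10n-1)N$ is odd. If $v$ belongs to True,
then $|S_v|=(10n-2)N$ is even. Every $|S_C|$ is even, because $S_C$ consists of
the copies of an even number of edges. Say that a run \emph{covers} $v$ if it
contains a copy of an edge at $v$, that is, if it is not contained in $S_v$.
Observation~\ref{obs:runs}(ii) gives each player a goal.
\begin{itemize}
\item \textbf{False wins} once every run covers all of False's vertices.
\item \textbf{True wins} once every run covers all of True's vertices and
contains a copy of $z$.
\end{itemize}

\subsection{The Hero's Strategy}

Call the player with a winning strategy for $\varphi$ the \emph{hero}, and the
other player the \emph{villain}. A move \emph{names} an edge if it contains a
copy of that edge. The hero privately records a play of the CNF game, using two
rules for $j=1,\dots,n$.
\begin{itemize}
\item \textbf{Reading.} Just after the villain's own turn $2j-1$, find an edge
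that the villain has named so far and that lies in the gadget of a still
unassigned variable of the villain. Record its label as the villain's $j$th
literal. If there is no such edge, record any legal choice.
\item \textbf{Playing.} At the hero's own turn $2j-1$, record the $j$th literal
prescribed by the winning strategy, and choose two disjoint edges with that
label. Play them at turns $2j-1$ and $2j$. To play an edge, fix any run of the
moves so far, and make a classical move on a copy of the edge outside that run.
\end{itemize}
Such a copy exists, since the hero has not played this edge before and the
villain contributes at most $2n<N$ piles to the run. The literals are recorded
alternately, starting with True's, so the completed record is a play of the CNF
game that the hero wins. After the hero's $2n$ turns, every run covers all of
the hero's vertices.

Each of these moves extends a run. As long as the villain has had fewer than
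$2n$ turns, the extended run covers at most $4n-2$ of the villain's vertices. It
therefore lies in some $S_v$, and the move is feasible by
Observation~\ref{obs:runs}(i). This accounts for every move of the strategy
except turn $2n$ when the hero is False, which we check below.

\begin{lemma}[Commit or Fall Behind]\label{lem:commit}
Consider the first $4n$ moves, with the hero following this strategy; the last
move is not assumed to be feasible. Then either
\begin{enumerate}
\item[(a)] some run leaves a vertex of the villain uncovered, or
\item[(b)] every run consists of copies of the edges of a perfect matching of
$G$ whose labels are exactly the recorded literals.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (a) fails, and let $R$ be any run. By construction, the hero's
entries in $R$ give a perfect matching of the hero's gadgets, labeled by the
hero's recorded literals. The villain's $2n$ entries must cover the villain's
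$4n$ vertices, so they give a perfect matching $P$ of the villain's gadgets.

We claim that every edge that the villain names in these gadgets belongs to $P$.
Suppose that one of the villain's moves names such an edge $e\notin P$, and let
$f\in P$ be the edge that this move contributes to $R$. No copy of $e$ occurs in
$R$, so exchanging the copy of $f$ for the named copy of $e$ gives another run.
That run leaves an endpoint of $f$ uncovered, contrary to the failure of (a).

The villain's first $2j-1$ entries in $R$ give $2j-1$ distinct edges of $P$.
These meet at least $j$ gadgets, because $P$ has two edges in each. At the $j$th
reading, only $j-1$ of the villain's variables were assigned. Hence the hero
found an edge, and by the claim it was an edge of $P$. The two edges of $P$ in a
gadget have the same label, so the labels of $P$ are exactly the villain's
recorded literals.
\end{proof}

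\subsection{Finishing the Race}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For hardness, by Theorem~\ref{thm:schaefer}, it suffices to show that the hero
wins $\BB$. We may assume that the villain makes $2n$ moves, as otherwise the
villain has already lost.

\emph{Suppose that the hero is False.} False's move at turn $2n$ extends a run,
so the sequence of $4n$ moves has a run. In case (a) of Lemma~\ref{lem:commit},
some run lies in a set $S_v$. In case (b), the recorded assignment falsifies a
clause $C$, and every run lies in $S_C$. In either case the move is feasible.
After it, every run covers all of False's vertices, so False wins.

\emph{Suppose that the hero is True.} All $4n$ moves were feasible, so some
member of $\BB$ survives. This excludes case (b): every run would cover every
vertex and, as the recorded assignment satisfies $\varphi$, would have a label
in every clause. Hence some run lies in a set $S_v$. It contains at most $2n$
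copies of $z$, and True now plays a copy of $z$ outside it. This is feasible,
because $S_v$ contains all copies of $z$. Every run now covers all of True's
vertices and contains a copy of $z$, so True wins.

For membership in \cclass{PSPACE}, note that a play from any position has no
more moves than there are piles. Search the game tree depth first, storing only
the starting position and the sequence of moves. By
Observation~\ref{obs:runs}(i), availability can be tested in polynomial space by
trying the runs one at a time. Candidate moves are sets of piles, and they can
also be tried one at a time.
\end{proof}

\section{Extensions and Open Questions}\label{sec:ext}

\subsection{Two More Games}

In any quantum game of flavor $D$, a move is feasible when each of its classical
components is legal in some realization. The next two results only require
renaming the piles.

In \ruleset{Undirected Geography}, the players move a token along edges of a
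graph to unvisited vertices. As in~\cite{BFT}, a move is labeled by its
destination. The following recovers Theorem~3.1 of~\cite{BFT}.

\begin{corollary}[Quantum Leap on Complete Graphs]
In flavor $D$, for every width $w\ge2$, \ruleset{Quantum Undirected Geography}
is \cclass{PSPACE}-complete at explicitly listed poly-wide positions. This holds
even when all realizations share one complete graph and one token location, and
differ only in their visited vertices.
\end{corollary}

\begin{proof}
Take the complete graph on the piles of $\BB$ and one more vertex, which holds
the token. For each $S\in\BB$, take the realization whose unvisited vertices are
those of $S$. Wherever the token stands, a move to $p$ is legal exactly when $p$
is unvisited, and it removes $p$ from the unvisited set. This is
\ruleset{Quantum Boolean Nim} from $\BB$. For membership on arbitrary graphs,
use the same depth-first search, testing whether a run is a legal path in some
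starting realization.
\end{proof}

In \ruleset{Avoid True}, the variables of a positive CNF formula are initially
false. A move makes one more variable true, and it is legal if the formula stays
false. The translation below is due to Burke, Ferland and Teng~\cite{BFT,Wave}.
With Theorem~\ref{thm:main}, it proves their Conjecture~8.1 in flavor~$D$.

\begin{corollary}[Complexity of \ruleset{Quantum Avoid True}]
In flavor $D$, for every width $w\ge2$, \ruleset{Quantum Avoid True} with a
classical start is \cclass{PSPACE}-complete.
\end{corollary}

\begin{proof}
Identify piles with variables, and a realization $S$ with the clause
$\bigvee_{p\notin S}p$. A sequence of distinct variables is a legal classical
play exactly when it leaves some clause false, that is, when it lies in some
$S$. By Observation~\ref{obs:runs}(i), the two quantum games have the same
feasible sequences of moves. The translation works in both directions.
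\end{proof}

\subsection{Three More Flavors}

Flavors $B$, $C$ and $C'$ keep all quantum moves but restrict classical
ones~\cite{DM}. Flavor $B$ allows a classical move only when no quantum move is
feasible. Flavor $C$ requires it to be legal in every realization, and flavor
$C'$ in every realization that still has a move.

\begin{corollary}[Hardness Beyond Flavor $D$]
In flavors $B$, $C$ and $C'$, for every width $w\ge2$, \ruleset{Quantum Boolean
Nim} is \cclass{PSPACE}-hard at poly-wide positions.
\end{corollary}

\begin{proof}
Use the same position $\BB$. Whenever the strategy takes one copy outside a run,
let the hero superpose two such copies; they exist because $N\ge 2n+3$. The
hero's entries in every run are still copies of the intended edges, so
Lemma~\ref{lem:commit} is unchanged, and the feasibility arguments apply to each
of the two copies separately.

It remains to check Observation~\ref{obs:runs}(ii). A player who cannot move has
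at most one available pile. If no realization were empty, they would all equal
the same singleton $\{p\}$, and each of the three flavors would allow the move
$\{p\}$. So some realization is empty, and the total number of moves is again the
size of a survivor.
\end{proof}

\subsection{What Remains Open}

Our positions have a growing number of realizations, and we make no claim that
they can be reached from a classical position. Our upper bound also relies on
the piles being small. The following questions, raised in~\cite{BFT}, are
therefore not settled here.

\begin{openquestion}[Classical Starts]
What is the complexity of \ruleset{Quantum Nim} from a single classical
position?
\end{openquestion}

\begin{openquestion}[Large Piles]
Is \ruleset{Quantum Nim} at poly-wide positions in \cclass{PSPACE} when pile
sizes are written in binary?
\end{openquestion}

\begin{thebibliography}{99}

\bibitem{Bouton}
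C.~L. Bouton.
\newblock Nim, a game with a complete mathematical theory.
\newblock \emph{Annals of Mathematics}, 3:35--39, 1901.

\bibitem{BFT}
K.~W. Burke, M.~Ferland, and S.-H. Teng.
\newblock Quantum combinatorial games: Structures and computational complexity.
\newblock arXiv:2011.03704, November 2020.

\bibitem{Wave}
K.~W. Burke, M.~Ferland, and S.-H. Teng.
\newblock Transverse Wave: an impartial color-propagation game inspired by
social influence and Quantum Nim.
\newblock arXiv:2101.07237, 2021.

\bibitem{BFTfun}
K.~W. Burke, M.~Ferland, and S.-H. Teng.
\newblock Quantum-inspired combinatorial games: Algorithms and complexity.
\newblock In \emph{FUN 2022}, LIPIcs 226, pages 11:1--11:20, 2022.

\bibitem{DM}
P.~Dorbec and M.~Mhalla.
\newblock Toward quantum combinatorial games.
\newblock arXiv:1701.02193, 2017.

\bibitem{FSU}
A.~S. Fraenkel, E.~R. Scheinerman, and D.~Ullman.
\newblock Undirected edge geography.
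\newblock \emph{Theoretical Computer Science}, 112(2):371--381, 1993.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\newblock \emph{Computers and Intractability: A Guide to the Theory of
NP-Completeness}.
\newblock W.~H. Freeman, 1979.

\bibitem{Goff}
A.~Goff.
\newblock Quantum tic-tac-toe: A teaching metaphor for superposition in quantum
mechanics.
\newblock \emph{American Journal of Physics}, 74(11):962--973, 2006.

\bibitem{RW}
M.~L. Rahman and T.~Watson.
\newblock Complexity of unordered CNF games.
\newblock In \emph{ISAAC 2018}, LIPIcs 123, pages 9:1--9:12, 2018.

\bibitem{Schaefer}
T.~J. Schaefer.
\newblock On the complexity of some two-person perfect-information games.
\newblock \emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978.

\bibitem{SWS}
D.~Scholten, B.~Westerbaan, and S.~Samardjiska.
\newblock Quantum combinatorial games.
\newblock arXiv:2607.06550, 2026.

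\end{thebibliography}

\end{document}
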